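\documentclass[11pt,reqno,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathrm{B}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\Lag}{\mathrm{Lag}}
\newcommand{\Haus}{\mathcal{H}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\sY}{\mathsf{Y}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\hE}{\widehat{E}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\DeclareMathOperator{\spt}{spt}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dive}{div}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
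\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[A Polyak--\L ojasiewicz inequality]{A Polyak--\L ojasiewicz inequality for Generated Jacobian Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Generated Jacobian equations lack the Kantorovich functional of optimal transport. We show that a duality gap can take its place. We assume that the generating function is smooth and twisted, that potentials of prescribed mean stay in a compact range, and that the source has a positive Lipschitz density on a Lipschitz domain. For a finitely supported target, the gap then satisfies a global Polyak--\L ojasiewicz inequality, whose constant depends on the target only through its smallest mass. The inequality holds with one constant for all targets, discrete or not, under a quantitative strict Ma--Trudinger--Wang condition with a uniformly $G$-convex source, or under either of two other explicit conditions. An example shows that some extra condition is needed for this. Whenever the inequality holds, the equation is solved to accuracy $\eps$ by $O(\log(1/\eps))$ optimal transport problems. The uniform bound applies to near-field parallel reflectors and refractors, beyond an explicit distance when a convex source contains the target, and at large distance in general.
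\end{abstract}

\maketitle

\section{Introduction}

We study \emph{generated Jacobian equations}, a class of Monge--Amp\`ere type equations singled out by Trudinger~\cite{Tru}. They describe mirrors and lenses that illuminate a target at finite distance~\cite{GK}, and matching markets in which utility is not perfectly transferable~\cite{NS,GKW}. One is given probability measures $\mu$ on $X$ and $\nu$ on $Y$, and a function $G(x,y,v)$ that decreases in $v$. The unknown is a potential $\psi$ on $Y$ such that
\begin{equation}\label{GJE}\tag{GJE}
T_{\psi\#}\mu=\nu,\qquad\text{where } T_\psi(x)\text{ maximizes } y\mapsto G(x,y,\psi(y)).
\end{equation}
When $G(x,y,v)=-c(x,y)-v$, this is the optimality condition of the convex Kantorovich functional. Most quantitative results and algorithms in optimal transport rest on that functional. Near-field problems are in general not transport problems; see~\cite{Min} for a precise statement.

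Several methods do without a functional. For finite $Y$, Abedin and Guti\'errez~\cite{AG} adjust one coordinate of $\psi$ at a time. Gallou\"et, M\'erigot and Thibert~\cite{GMT} extend the damped Newton method of~\cite{KMT}, in spite of the asymmetry of the Jacobian of the mass function. They prove linear convergence for a fixed generic finite target, with a rate that comes from compactness and so depends on the target in an unknown way. Zhang and Zhang~\cite{ZZ} prove geometric convergence of a Poisson iteration started near a smooth solution. Meyron, M\'erigot and Thibert~\cite[\S6]{MMT} compute near-field caustics through a sequence of far-field transport problems, and observe fast convergence in practice. In this paper we ask whether \eqref{GJE} can be reduced to optimal transport at a cost that is logarithmic in the accuracy and independent of the target.

\subsection*{The duality gap.}
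Write $\psi^G(x)=\max_yG(x,y,\psi(y))$, let $\Pi(\mu,\nu)$ be the set of transport plans, and put
\[
E(\psi)=\int\psi^G\,d\mu-\max_{\pi\in\Pi(\mu,\nu)}\int G(x,y,\psi(y))\,d\pi .
\]
This quantity is nonnegative and vanishes exactly at solutions. In the transport case it is the Kantorovich functional, up to a constant. Minimizing such a gap is a classical device for complementarity problems. The difficulty is that $E$ has no apparent convexity, so that it might have other critical points, or regions where it is almost flat.

We prescribe the mean of $\psi^G$. Fix an optimal $\pi$, and reweight both $\pi$ and the plan induced by $T_\psi$ by the factor $|\partial_vG|$. After normalization, this gives a new target $\hat\nu$ and a new source $\hat\mu$. Then $\psi$ is a constrained critical point exactly when $T_{\psi\#}\hat\mu=\hat\nu$. We denote by $\hE$ the gap of $\psi$ for the pair $(\hat\mu,\hat\nu)$. It plays the role of the squared norm of the gradient of $E$: an explicit step decreases $E$ by a fixed multiple of $\hE$.

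\subsection*{The Polyak--\L ojasiewicz inequality.}
Our standing assumptions are that $G$ is smooth and twisted, that potentials with the prescribed mean stay in a compact range, and that $\mu$ has a positive Lipschitz density on a connected Lipschitz domain. The main result, Theorem~\ref{th:PL}, is the global inequality
\[
\hE\ \geq\ c\,E,
\]
of the type introduced by Polyak~\cite{Pol}. For a finite target it needs no further assumption, and $c$ depends on $\nu$ only through its smallest mass. Moreover, \emph{one constant $c$ serves for all probability measures $\nu$ on a given compact set} in each of three cases:
\begin{itemize}
\item $G$ satisfies a quantitative form of the strict Ma--Trudinger--Wang condition, and the source is uniformly $G$-convex;
\item after a change of the variable $v$, $|\partial_vG|$ is a concave function of the slope $\nabla_xG$, with a sign condition on $\partial X$;
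\item after a change of the variable $v$, $|\partial_vG|$ varies slowly with the slope.
\end{itemize}
Proposition~\ref{prop:counter} shows that the standing assumptions alone do not give a uniform constant.

Wherever the inequality holds, every critical point is a solution. A descent method using two transport problems per step then converges geometrically from every admissible initial potential (Theorem~\ref{th:conv}). No genericity is required, cells may have zero mass, and the solution need not be $\mathcal C^1$. To our knowledge, this is the first global geometric rate for generated Jacobian equations that does not depend on the target.

The results have some limits. We count transport problems, not arithmetic operations, and we do not optimize constants. Our assumption on the source density is stronger than the one in~\cite{GMT}. We do not know whether the weak Ma--Trudinger--Wang condition gives a uniform constant.

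\medskip
Section~\ref{sec:setting} contains the definitions and assumptions. In Section~\ref{sec:PL} we prove the inequality, by applying De Giorgi's truncation method to a Kantorovich potential. The algorithm is studied in Section~\ref{sec:algo}, and Section~\ref{sec:optics} treats the near-field parallel reflector and refractor.

\section{Generated Jacobian equation and duality gap}\label{sec:setting}

Let $\Omega,\Omega'\subset\R^d$ be open, let $I$ be an open interval, and let $G\in\mathcal C^\infty(\Omega\times\Omega'\times I)$. The set $X\subset\Omega$ is the closure of a bounded connected open set with Lipschitz boundary and outer normal $\n$. The probability measure $\mu$ has a positive Lipschitz density $\rho$ on $X$. We also fix a compact set $\cY\subset\Omega'$ and a number $m$. A \emph{target} is any probability measure $\nu$ on $\cY$, and $Y$ always denotes its support.

\medskip
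\noindent\textbf{Notations.} The letters $c,C$ denote positive constants that may change from line to line. Unless otherwise stated they depend only on the \emph{data}, that is, on the objects above and on the quantities in the assumptions below, but not on $\nu$ or $\psi$. We write $\B(x,r)$ for an open ball, $\Haus^{d-1}$ for the Hausdorff measure and $W_1$ for the Wasserstein distance. A gradient without a subscript is taken in $x$.

\subsection{Generating function}
For a continuous $\psi:Y\to I$ we set
\[
\psi^G(x)=\max_{y\in Y}G(x,y,\psi(y)),\qquad \Lag_y(\psi)=\{x\in X\mid G(x,y,\psi(y))=\psi^G(x)\}.
\]

\begin{definition}[Admissible potentials]
The set $\cS(Y)$ consists of the continuous $\psi:Y\to I$ such that $\int\psi^Gd\mu=m$ and $\Lag_y(\psi)\neq\emptyset$ for all $y\in Y$.
\end{definition}

The following three conditions are assumed throughout the paper.
\begin{itemize}
\item \emph{Monotonicity:}
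\begin{equation}\label{Mono}\tag{Mono}
\partial_vG<0 .
\end{equation}
\item \emph{Range:} there is a compact interval $J\ni m$ such that
\begin{equation}\label{Range}\tag{Range}
\psi^G(X)\subset J\quad\text{and}\quad J\subset G(x,y,I)
\end{equation}
for all compact $Y\subset\cY$, all $\psi\in\cS(Y)$ and all $(x,y)\in X\times\cY$.
\item \emph{Twist:} define $v(x,t,y)$ by $G(x,y,v(x,t,y))=t$, and put $p(x,t,y)=\nabla_xG(x,y,v(x,t,y))$. Then
\begin{equation}\label{Twist}\tag{Twist}
|y-z|\leq C|p(x,t,y)-p(x,t,z)|\qquad(x\in X,\ t\in J,\ y,z\in\cY).
\end{equation}
\end{itemize}
For finite $\cY$, \eqref{Twist} follows by compactness from the injectivity condition of~\cite{GMT}. The functions $v$ and $p$ are smooth near $X\times J\times\cY$. An admissible potential satisfies
\begin{equation}\label{eq:tight}
\psi(y)=\max_{x\in X}v(x,\psi^G(x),y).
\end{equation}
It therefore takes values in the compact interval $I_0=\conv v(X\times J\times\cY)$. We fix a bound $M$ for $|\nabla_xG|$ and $\|\D^2_xG\|$ on a neighborhood of $X\times\cY\times I_0$.

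\begin{remark}[Initialization]
The set $\cS(Y)$ is not empty. Pick $y_0\in Y$. Since $m\in J$, there is $v_0$ such that $u=G(\cdot,y_0,v_0)$ has mean $m$. By \eqref{Range} applied to $\{y_0\}$, we have $u(X)\subset J$. Then $\psi(y)=\max_{x\in X}v(x,u(x),y)$ is admissible.
\end{remark}

\subsection{Duality gap}
Given $\psi\in\cS(Y)$, we write
\[
u=\psi^G,\qquad s(x,y)=u(x)-G(x,y,\psi(y)),\qquad a(x,y)=|\partial_vG(x,y,\psi(y))| .
\]
We call $s$ the \emph{slack}. We have $0\leq s\leq C$ and $c\le a\le C$. At an interior point $x$ where $u$ is differentiable, $s(x,y)=0$ implies $p(x,u(x),y)=\nabla u(x)$. By \eqref{Twist} there is exactly one such $y$, which we denote by $Tx=T_\psi(x)$. For every $y\in Y$, \eqref{Mono} gives
\begin{equation}\label{eq:vs}
|v(x,u(x),y)-\psi(y)|\leq Cs(x,y).
\end{equation}
Hence $|p(x,u(x),y)-\nabla u(x)|\leq|\nabla s|+Cs$, and \eqref{Twist} yields
\begin{equation}\label{eq:twist}
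|y-Tx|+|\psi(y)-\psi(Tx)|+|a(x,y)-a(x,Tx)|\leq C\big(s+|\nabla s|\big)(x,y).
\end{equation}

\begin{definition}[Gap and reweighted gap]\label{def:gap}
The \emph{gap} of $\psi$ is
\[
E=E(\psi)=\min_{\pi\in\Pi(\mu,\nu)}\int s\,d\pi .
\]
Let $\pi$ be any minimizer. Put $\alpha=\int a(x,Tx)\,d\mu$ and $\beta=\int a\,d\pi$. Let $\hat\mu=a(x,Tx)\mu/\alpha$, and let $\hat\nu$ be the second marginal of $a\pi/\beta$. The \emph{reweighted gap} is
\[
\hE=\hE(\psi,\pi)=\min_{\hat\pi\in\Pi(\hat\mu,\hat\nu)}\int s\,d\hat\pi .
\]
\end{definition}

Thus $E=0$ if and only if $\psi$ solves \eqref{GJE}, and $\hE=0$ if and only if $T_\#\hat\mu=\hat\nu$. For fixed $\pi$, the first variation in $\psi$ of $\int\psi^Gd\mu-\int G(x,y,\psi(y))d\pi$ is the measure $\beta\hat\nu-\alpha T_\#\hat\mu$. The first variation of the constraint $\int\psi^Gd\mu$ is $-\alpha T_\#\hat\mu$. So $\hE=0$ is the Lagrange condition.

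For $g\in\mathcal C(Y)$ we put
\[
g^s(x)=\min_{y\in Y}\big(s(x,y)+g(y)\big).
\]
This function is Lipschitz on $X$, with a constant depending only on $X$ and $M$, and $\min g\leq g^s\leq\max g$. We use Kantorovich duality~\cite[Theorem 5.10]{Vil} in the following form. For probability measures $\mu'$ on $X$ and $\nu'$ on $Y$,
\[
\min_{\pi'\in\Pi(\mu',\nu')}\int s\,d\pi'=\max_{g\in\mathcal C(Y)}\Big(\int g^sd\mu'-\int g\,d\nu'\Big).
\]
A maximizer $g$ is called a \emph{Kantorovich potential}. It satisfies $s(x,y)+g(y)=g^s(x)$ on the support of every optimal plan.

\subsection{Structure conditions}
We now state three conditions, each of which makes our constants independent of the target. They are assumed only where this is said. The first one asks for a smooth $f>0$ on $\Omega'\times I$ such that $b_f(x,t,y)=(f|\partial_vG|)(x,y,v(x,t,y))$ satisfies
\begin{equation}\label{Small}\tag{Small}
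b_f\geq1,\qquad|b_f(x,t,y)-b_f(x,t,z)|\leq\eps_S|p(x,t,y)-p(x,t,z)|
\end{equation}
for $x\in X$, $t\in J$ and $y,z\in\cY$. Here $\eps_S=1/(4C_0)$, where $C_0=C_0(X,\rho,M)$ is the constant of Lemma~\ref{lem:hardy}. Multiplying $|\partial_vG|$ by $f(y,v)$ amounts to changing the variable $v$.

The other two conditions involve no smallness. Let
\[
\cK=\{(x,t,p)\mid x\in X,\ t\in J,\ p\in\conv p(x,t,\cY)\}.
\]
Both conditions include the following requirement: for $(x,t,p)$ in a neighborhood of $\cK$, the system
\begin{equation}\label{Seg}\tag{Seg}
G(x,\sY,\sV)=t,\qquad\nabla_xG(x,\sY,\sV)=p
\end{equation}
has a unique solution $(\sY,\sV)\in\Omega'\times I$, and this solution is smooth in $(x,t,p)$. We then put
\[
\cA_f(x,t,p)=f(\sY,\sV)\,|\partial_vG(x,\sY,\sV)|,\qquad\Theta(x,t,p;x')=G(x',\sY,\sV).
\]
The \emph{concavity condition} asks for a smooth $f>0$ such that, on $\cK$,
\begin{equation}\label{Conc}\tag{Conc}
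\D^2_p\cA_f\leq0,\qquad \nabla_p\cA_f\cdot\n(x)\geq0\quad\text{for a.e. }x\in\partial X .
\end{equation}
The \emph{Ma--Trudinger--Wang condition} asks for $K>0$ such that, on $\cK$, for all $x'\in X$ and all unit vectors $\xi$,
\begin{equation}\label{MTW}\tag{MTW}
\begin{cases}
\D^2_p\Theta(\xi,\xi)+K(\nabla_p\Theta\cdot\xi)^2\geq|x-x'|^2/K,\\
\nabla_p\Theta\cdot\n(x)\leq-|x-x'|^2/K\quad\text{for a.e. }x\in\partial X .
\end{cases}
\end{equation}

\begin{remark}
The first line of \eqref{MTW} is a quantitative form of Loeper's maximum principle~\cite{Loe}. Letting $x'\to x$ gives the strict condition of Ma, Trudinger and Wang~\cite{MTW,Tru}. The vector $\nabla_p\Theta$ is the initial direction of the $G$-segment from $x$ to $x'$, so the second line expresses uniform $G$-convexity of $X$. Nothing is assumed about the shape of $\spt\nu$.
\end{remark}

\section{The Polyak--\L ojasiewicz inequality}\label{sec:PL}

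This section is devoted to the following theorem.

\begin{theorem}[Polyak--\L ojasiewicz inequality]\label{th:PL}
Assume \eqref{Mono}, \eqref{Range} and \eqref{Twist}, and one of the following:
\begin{enumerate}
\item[(i)] one of \eqref{MTW}, \eqref{Conc}, \eqref{Small} holds, and $\nu$ is any probability measure on $\cY$;
\item[(ii)] $\nu$ is finitely supported, with all masses at least $\nu_{\min}>0$.
\end{enumerate}
Then, for every $\psi\in\cS(Y)$ and every optimal plan $\pi$,
\[
\hE(\psi,\pi)\geq c_*\,E(\psi).
\]
The constant $c_*>0$ depends only on the data in case (i), and on the data and $\nu_{\min}$ in case (ii).
\end{theorem}

We fix $\nu$, $\psi$ and $\pi$. Section~\ref{sec:slack} collects consequences of the semiconvexity of $u$. In Section~\ref{sec:weights} we construct a weight on $Y$; this is the only place where (i) or (ii) is used. The theorem is proved in Section~\ref{sec:trunc}, and the counterexample is given in Section~\ref{sec:counter}.

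\subsection{Estimates on the slack}\label{sec:slack}
In this subsection the constants depend only on $X$, $\rho$ and $M$, except in \eqref{eq:alphabeta}. Let $U$ be smooth near $X$ with $|\nabla U|\leq M$, and let $w\geq0$ be Lipschitz. Green's formula and the trace theorem give
\begin{equation}\label{eq:green}
\int_Xw\,(\Delta U+dM)\,dx+\int_{\partial X}w\,d\Haus^{d-1}\leq C\int(|\nabla w|+w)\,d\mu .
\end{equation}
Let $\lambda$ be the nonnegative measure equal to $\Delta u+dM$ in the interior of $X$, and to $\Haus^{d-1}$ on $\partial X$. Applying \eqref{eq:green} to mollifications of $u$, we get
\begin{equation}\label{eq:trace}
\int w\,d\lambda\leq C\int(|\nabla w|+w)\,d\mu .
\end{equation}

For a constant radius and the quadratic cost, the next estimate underlies the stability results of~\cite{CDM,Mer,For}. We need a variable radius.

\begin{lemma}\label{lem:ball}
If $r:X\to[0,1]$ is $\frac16$-Lipschitz, then
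\[
\int\max_{y\in Y}\big(r(x)|\nabla s(x,y)|-s(x,y)\big)\,d\mu(x)\leq C\int r^2d\lambda .
\]
\end{lemma}

\begin{proof}
The integrand vanishes where $r=0$. Let $x$ be an interior point where $u$ is differentiable and $r=r(x)>0$. We claim that, for every $y$,
\begin{equation}\label{eq:ball}
r|\nabla s(x,y)|-s(x,y)\leq Cr^{2-d}\lambda(\B(x,3r)).
\end{equation}
If $\B(x,2r)$ meets $\partial X$, then $\lambda(\B(x,3r))\geq cr^{d-1}$ and the claim is clear. Otherwise, the function
\[
w(h)=u(x+h)-u(x)-\nabla u(x)\cdot h+\tfrac M2|h|^2
\]
is convex and nonnegative on $\B(0,2r)$. From $u(x+h)\geq G(x+h,y,\psi(y))$ we get $w(h)\geq-\nabla s(x,y)\cdot h-s(x,y)$. So the left side of \eqref{eq:ball} is at most $\sup_{\B(0,r)}w$. The mean $\bar w(t)$ of $w$ on the sphere of radius $t$ is convex and nondecreasing, with $\bar w(0)=0$. By the mean value inequality,
\[
\sup_{\B(0,r)}w\leq2^d\bar w(2r)\leq2^{d+1}r\,\bar w'(2r^-)=Cr^{2-d}\lambda(\B(x,2r)).
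\]
This proves \eqref{eq:ball}. If $|x-x'|<3r(x)$, then $r(x)/2\leq r(x')\leq3r(x)/2$. The lemma follows by integrating \eqref{eq:ball} and using Fubini's theorem.
\end{proof}

In particular, if $\gamma$ is a measure on $X\times Y$ with first marginal $\mu$, then
\begin{equation}\label{eq:constr}
\int|\nabla s|\,d\gamma\leq\frac1r\int s\,d\gamma+Cr\qquad(0<r\leq1).
\end{equation}
We take $\gamma=\pi$, optimize in $r$, and use \eqref{eq:twist} and $E\le C$. This gives
\begin{equation}\label{eq:alphabeta}
W_1(T_\#\mu,\nu)+|\alpha-\beta|\leq C\sqrt E .
\end{equation}

We call $\gamma$ a \emph{$g$-plan} if its first marginal is $\mu$ and it is concentrated on $\{(x,y)\mid s(x,y)+g(y)=g^s(x)\}$. In that case $\nabla g^s(x)=\nabla s(x,y)$ holds $\gamma$-almost everywhere.

\begin{lemma}[Hardy inequality]\label{lem:hardy}
Let $g\in\mathcal C(Y)$ and $Z=g^s$, with $\min_X|Z|\leq1$. For every $g$-plan $\gamma$,
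\[
\int|Z||\nabla Z|\,d\mu+\int Z^2d\lambda\leq C_0\Big(\int s\,d\gamma+\int Z^2d\mu\Big).
\]
If $0$ is a median of $Z$ under $\mu$, then also $\int Z^2d\mu\leq C\int s\,d\gamma$.
\end{lemma}

\begin{proof}
For $\ell\geq C$, Lemma~\ref{lem:ball} applies to $r=|Z|/\ell$. Together with \eqref{eq:trace}, it gives
\[
\int|Z||\nabla Z|\,d\mu\leq\ell\int s\,d\gamma+\frac C\ell\int Z^2d\lambda,\qquad
\int Z^2d\lambda\leq C\int\big(|Z||\nabla Z|+Z^2\big)d\mu .
\]
Taking $\ell$ large proves the first claim. If $0$ is a median, the $L^1$ Poincar\'e inequality for $Z|Z|$ gives $\int Z^2d\mu\leq C\int|Z||\nabla Z|\,d\mu$. We insert this above and again take $\ell$ large.
\end{proof}

\subsection{Weights}\label{sec:weights}
In~\cite{GMT} the kernel of the Jacobian of the mass function is shown to be spanned by a positive vector, with no bound on the ratios of its entries. In~\cite{ZZ}, the analogous positive function serves as a weight near a smooth solution. We use instead an approximate supersolution, for which uniform bounds are available.

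\begin{definition}[Weight]
Let $L\geq1$. A continuous function $f:Y\to(0,L]$ is an \emph{$L$-weight} if $A(x,y):=a(x,y)f(y)\geq1$ and the following two properties hold. First, for a.e. $x$ and all $y$,
\begin{equation}\label{W1}
|f(y)-f(Tx)|\leq L\big(s+|\nabla s|\big)(x,y).
\end{equation}
Second, for every $g\in\mathcal C(Y)$ with $\|g\|_\infty\leq1/L$ and every $g$-plan $\gamma$, with $Z=g^s$,
\begin{equation}\label{W2}
\int\big(A(x,z)-A(x,Tx)\big)Z(x)\,d\gamma(x,z)\leq\frac12\int s\,d\gamma+L\int Z^2d\mu+L\int g^2d\nu .
\end{equation}
\end{definition}

\begin{proposition}\label{prop:weight}
Under the assumptions of Theorem~\ref{th:PL} there is an $L$-weight. The constant $L$ depends only on the data in case (i), and on the data and $\nu_{\min}$ in case (ii).
\end{proposition}

All our weights have the form $y\mapsto f(y,\psi(y))$, with $f$ smooth on $\Omega'\times I$. Thus \eqref{W1} follows from \eqref{eq:twist}, and only \eqref{W2} needs a proof. For $\eta>0$ we put
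\[
Q_\eta(x)=\conv\{p(x,u(x),y)\mid y\in Y,\ s(x,y)\leq\eta\}.
\]

\begin{lemma}\label{lem:conc}
Assume \eqref{Seg}. There is $\eps_C=\eps_C(X,\rho,M)>0$ with the following property. Let $\eta>0$, and let $f>0$ be smooth with $a(x,y)f(y,\psi(y))\geq1$. Suppose that, at all points $(x,u(x),p)$ with $x\in X$ and $p\in Q_\eta(x)$,
\begin{equation}\label{eq:almost}
\D^2_p\cA_f\leq\eps_C\,\mathrm{Id},\qquad\nabla_p\cA_f\cdot\n\geq-\eps_C\quad\text{for a.e. }x\in\partial X .
\end{equation}
Then $y\mapsto f(y,\psi(y))$ is an $L$-weight. Here $L$ depends only on the data, on $\eta$, and on a $\mathcal C^3$ bound for $f$ on a compact set determined by the data.
\end{lemma}

\begin{proof}
We write $\cA=\cA_f$, and $C_f$ for constants that depend also on the bound for $f$. Let $g$, $Z$, $\gamma$ be as in \eqref{W2}. For $0\leq\theta\leq1$ put $U_\theta=u-\theta Z$. Since
\[
U_1=\max_{z\in Y}\big(G(\cdot,z,\psi(z))-g(z)\big),
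\]
all the $U_\theta$ are defined near $X$, with $|\nabla U_\theta|\leq M$ and $\D^2U_\theta\geq-M$. Any maximizer $z$ in this formula has slack at most $2/L$.

Let $U$ be the mollification of $U_\theta$ at a small scale $\epsilon$. Then $\nabla U(x)$ is an average of vectors $\nabla_xG(x',z,\psi(z))$ with $|x'-x|\leq\epsilon$ and $s(x,z)\leq2/L+C\epsilon$. By \eqref{eq:vs}, for $L$ large and $\epsilon$ small, it lies within $C/L$ of $Q_\eta(x)$. Increasing $L$, we may assume that \eqref{eq:almost} holds at $(x,u(x),\nabla U(x))$ with $2\eps_C$ in place of $\eps_C$.

The vector field $V(x)=\nabla_p\cA(x,u(x),\nabla U(x))$ is Lipschitz. Since $\D^2U+M\,\mathrm{Id}\geq0$, it satisfies
\[
\dive(\rho V)\leq C_f+2\eps_C\,\rho\,(\Delta U+dM),\qquad V\cdot\n\geq-2\eps_C .
\]
We integrate by parts against $Z^2/2$ and use \eqref{eq:green}:
\[
-\int Z\,V\cdot\nabla Z\,d\mu\leq C\eps_C\int|Z||\nabla Z|\,d\mu+C_f\int Z^2d\mu ,
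\]
where $C=C(X,\rho,M)$. Letting $\epsilon\to0$ and integrating in $\theta$, we obtain
\[
\int\big(\cA(x,u,\nabla U_1)-\cA(x,u,\nabla u)\big)Z\,d\mu\leq C\eps_C\int|Z||\nabla Z|\,d\mu+C_f\int Z^2d\mu .
\]
By uniqueness in \eqref{Seg}, we have $A(x,Tx)=\cA(x,u,\nabla u)$ and, for $\gamma$-a.e. $(x,z)$,
\[
A(x,z)=\cA\big(x,u(x)-s(x,z),\nabla U_1(x)\big).
\]
With Lemma~\ref{lem:hardy}, this bounds the left side of \eqref{W2} by
\[
\Big(CC_0\eps_C+\frac{C_f}L\Big)\int s\,d\gamma+C_f\int Z^2d\mu .
\]
It remains to choose $\eps_C=1/(4CC_0)$ and $L$ large.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:weight}]
We write $S=\int s\,d\gamma$.

\medskip
\noindent\textbf{Finite targets.} Take for $f$ a constant such that $af\geq1$. By \eqref{eq:twist} and \eqref{eq:constr}, the left side of \eqref{W2} is at most $C\|g\|_\infty(S+S/r+r)$. We choose $r=4C\|g\|_\infty$ and use $\|g\|_\infty^2\leq\nu_{\min}^{-1}\int g^2d\nu$. This gives \eqref{W2} for $L$ large.

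\medskip
\noindent\textbf{Condition \eqref{Small}.} By \eqref{eq:vs}, we have $|A(x,z)-A(x,Tx)|\leq\eps_S|\nabla Z(x)|+Cs(x,z)$ for $\gamma$-a.e. $(x,z)$. Lemma~\ref{lem:hardy} bounds the left side of \eqref{W2} by $\frac14(S+\int Z^2d\mu)+CS/L$.

\medskip
\noindent\textbf{Condition \eqref{Conc}.} Apply Lemma~\ref{lem:conc} to a large multiple of $f$.

\medskip
\noindent\textbf{Condition \eqref{MTW}.} Here $f$ depends on $\psi$. It is a smoothed minimum of exponential barriers, similar to those used for second derivative estimates in~\cite{JT}. We choose successively $K'$ large, $\eta$ small and $q$ large. Once $K'$ is fixed, constants may depend on it, but not on $\eta$ or $q$. Let $k:\R\to(0,\infty)$ be smooth, with $k(w)=1-e^{-K'w}$ for $w\geq\eta/2$. Define
\[
F(y,v)=\bigg(\int_X\Big(\frac{k\big(u(x')+\eta-G(x',y,v)\big)}{|\partial_vG(x',y,v)|}\Big)^{-q}d\mu(x')\bigg)^{-1/q}.
\]
For fixed $\eta$ and $q$, the derivatives of $F$ are locally bounded independently of $\psi$. Since $F(y,\psi(y))\geq c\eta$, the function $f=C_1F/\eta$ satisfies $af\geq1$ for a suitable constant $C_1$.

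Fix $x\in X$ and $t=u(x)$, and put $\varrho=|x-x'|$. As a function of $p$, we have $\cA_f=C_1\cP/\eta$, where $\cP=(\int P^{-q}d\mu(x'))^{-1/q}$ and
\[
P=b\,k(w),\qquad w=u(x')+\eta-\Theta(x,t,p;x'),\qquad b=\frac{\partial_vG(x,\sY,\sV)}{\partial_vG(x',\sY,\sV)} .
\]
We have $c\leq b\leq C$. Since $b=1$ when $x'=x$, we also have $|\nabla_pb|+\|\D_p^2b\|\leq C\varrho$.

By \eqref{eq:vs}, $\Theta\leq u(x')+Cs(x,y)$ at $p=p(x,t,y)$. By \eqref{MTW}, $e^{K\Theta}$ is convex in $p$. Hence $w\geq\eta/2$ for all $x'\in X$ and all $p\in Q_{c\eta}(x)$. We work at such a point $p$. Then $P\geq c\eta$ for every $x'$, and $P\leq C\eta$ when $\varrho\leq\eta$. So $\cP\leq C\eta(c\eta^d)^{-1/q}\leq C\eta$ for $q$ large.

The map $P\mapsto\cP$ is concave. With $\omega=(\cP/P)^{q+1}$, it follows that
\begin{equation}\label{eq:softmin}
\nabla_p\cP=\int\omega\,\nabla_pP\,d\mu,\qquad\D^2_p\cP\leq\int\omega\,\D_p^2P\,d\mu .
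\end{equation}
Moreover $\int\omega\,d\mu\leq\sup(\cP/P)\leq C$. The points $x'$ with $P>2\cP$ contribute at most $C2^{-q}\leq\eta^2$ in norm to both integrals. At the other points $P\leq C\eta$, so that $k(w)\leq C\eta$ and $k'(w)\geq K'/2$ for $\eta$ small. There, for $|\xi|=1$,
\begin{align*}
\D_p^2P(\xi,\xi)={}&-bk'\Big[\D^2_p\Theta(\xi,\xi)+K'(\nabla_p\Theta\cdot\xi)^2+\frac2b(\nabla_pb\cdot\xi)(\nabla_p\Theta\cdot\xi)\Big]\\
&+k\,\D_p^2b(\xi,\xi).
\end{align*}
By \eqref{MTW} and Young's inequality, the bracket is at least $\varrho^2/(2K)$ if $K'$ is large. This is how $K'$ is chosen. Therefore
\[
\D^2_pP(\xi,\xi)\leq-c\varrho^2+C\eta\varrho\leq C\eta^2 .
\]
For a.e. $x\in\partial X$ we get in the same way
\[
\nabla_pP\cdot\n=-bk'\,\nabla_p\Theta\cdot\n+k\,\nabla_pb\cdot\n\geq c\varrho^2-C\eta\varrho\geq-C\eta^2 .
\]
By \eqref{eq:softmin}, $\D_p^2\cA_f\leq C\eta\,\mathrm{Id}$ and $\nabla_p\cA_f\cdot\n\geq-C\eta$ on $Q_{c\eta}(x)$. Lemma~\ref{lem:conc} applies as soon as $C\eta\leq\eps_C$.
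\end{proof}

\subsection{Truncations of the Kantorovich potential}\label{sec:trunc}
We fix an $L$-weight $f$. In this subsection the constants may depend on $L$. Let $\phi$ be a Kantorovich potential for $(\mu,\nu)$, and put $\Phi=\phi^s$. A \emph{truncation} is one of the functions
\[
g_t^+=\max(\phi-t,0),\qquad g_t^-=\min(\phi-t,0)\qquad(t\in\R).
\]
For a truncation $g$ we write $Z=g^s$ and
\[
\mathcal D(g)=\int\big(Z(x)-g(y)\big)d\pi,\qquad\mathcal N(g)=\mathcal D(g)+\int Z^2d\mu+\int g^2d\nu .
\]
Since $\min_ys(x,y)=0$, we have
\begin{equation}\label{eq:trs}
(g_t^+)^s\geq\max(\Phi-t,0),\qquad(g_t^-)^s=\min(\Phi-t,0).
\end{equation}
Adding these relations and integrating gives
\begin{equation}\label{eq:split}
E\leq\mathcal D(g_t^+)+\mathcal D(g_t^-).
\end{equation}
On $\spt\pi$ we have $\Phi(x)=s(x,y)+\phi(y)\geq\phi(y)$. Since $Z$ and $g$ have the same sign, \eqref{eq:trs} shows that
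\begin{equation}\label{eq:order}
0\leq Z(x)-g(y)\leq\|g\|_\infty\qquad\text{on }\spt\pi .
\end{equation}
The Lagrange multiplier of the constraint has a favorable sign for one of the two kinds of truncation. To record this, we put
\[
\mathcal R(g)=0\quad\text{if }(\beta-\alpha)g\geq0,\qquad\mathcal R(g)=E\,\nu(g\neq0)\quad\text{otherwise}.
\]

\begin{lemma}[Caccioppoli inequality]\label{lem:cacc}
There is a constant $\sigma>0$ such that every truncation with $\|g\|_\infty\leq\sigma$ satisfies
\[
\int|Z||\nabla Z|\,d\mu+\mathcal N(g)\leq C\Big(\hE+\mathcal R(g)+\int g^2d\nu\Big).
\]
\end{lemma}

\begin{proof}
We take $\sigma\leq1/L$ and write $\mathcal D=\mathcal D(g)$.

\medskip
\noindent\textbf{Step 1. A $g$-plan.} For $\pi$-a.e. $(x,y)$ we choose measurably a minimizer $z$ of $s(x,\cdot)+g$ such that
\begin{equation}\label{eq:select}
s(x,z)\leq Z(x)-g(y)\leq A(x,z)Z(x)-A(x,y)g(y).
\end{equation}
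If $Z(x)g(y)\neq0$, then $s(x,y)+g(y)=\Phi(x)-t\leq Z(x)$ by \eqref{eq:trs}. So $y$ is a minimizer, and we take $z=y$. Suppose now that $Z(x)g(y)=0$. If $g=g_t^+$, then $g(y)=0$ by \eqref{eq:order}, and any minimizer will do. If $g=g_t^-$, then $Z(x)=0$, and we take $z=Tx$. In each case \eqref{eq:select} follows from $A\geq1$.

The law $\gamma$ of $(x,z)$ is a $g$-plan with $\int s\,d\gamma\leq\mathcal D$. Lemma~\ref{lem:hardy} gives
\begin{equation}\label{eq:hardyD}
\int|Z||\nabla Z|\,d\mu+\int Z^2d\lambda\leq C\Big(\mathcal D+\int Z^2d\mu\Big).
\end{equation}
From \eqref{eq:select} and \eqref{W2} we get
\begin{equation}\label{eq:first}
\int A(x,Tx)Z\,d\mu-\int Ag\,d\pi\geq\frac12\mathcal D-L\int Z^2d\mu-L\int g^2d\nu .
\end{equation}

\noindent\textbf{Step 2. A test function for $\hE$.} Let $\chi=\tau fg$, with $0<\tau\leq1/(4L)$. Using $g(y)\geq Z(x)-s(x,y)$ and \eqref{W1}, we find, for a.e. $x$ and all $y$,
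\[
s(x,y)+\chi(y)\geq\tau f(Tx)Z(x)-\tfrac12\big(2\tau L|Z(x)||\nabla s(x,y)|-s(x,y)\big).
\]
For $\tau$ small, Lemma~\ref{lem:ball} applies to $r=2\tau L|Z|$. Since $\hE\geq\int\chi^sd\hat\mu-\int\chi\,d\hat\nu$, we obtain
\[
\frac{\alpha\hE}\tau\geq\int A(x,Tx)Z\,d\mu-\int Ag\,d\pi+\frac{\beta-\alpha}\beta\int Ag\,d\pi-C\tau\int Z^2d\lambda .
\]
The third term on the right is nonnegative if $(\beta-\alpha)g\geq0$. Otherwise, by \eqref{eq:alphabeta} and the Cauchy--Schwarz inequality, it is at least $-C(\mathcal R(g)+\int g^2d\nu)$. We insert \eqref{eq:hardyD} and \eqref{eq:first}, and fix $\tau$ small. This gives
\[
\mathcal D\leq C\Big(\hE+\mathcal R(g)+\int g^2d\nu+\int Z^2d\mu\Big).
\]
By \eqref{eq:order}, $\int Z^2d\mu\leq2\int g^2d\nu+2\sigma\mathcal D$. For $\sigma$ small the last term is absorbed, and \eqref{eq:hardyD} completes the proof.
\end{proof}

The next lemma controls the extreme values of $\phi$.

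\begin{lemma}[Tails]\label{lem:tail}
After decreasing $\sigma$, there are constants $\delta_0,\eps_0>0$ with the following property. If a truncation satisfies $\nu(g\neq0)\leq\delta_0$ and $\hE+\mathcal R(g)\leq\eps_0$, then
\[
\|g\|_\infty\leq\sigma/2\qquad\text{and}\qquad\mathcal N(g)\leq C\big(\hE+\mathcal R(g)\big).
\]
\end{lemma}

\begin{proof}
Suppose first that $\|g\|_\infty\leq\sigma$. We use \eqref{eq:order}, H\"older's inequality, and the embedding $W^{1,1}\subset L^{d/(d-1)}$ for $Z^2$:
\begin{align*}
\int g^2d\nu&\leq2\int_{\{g(y)\neq0\}}Z(x)^2d\pi+2\sigma\mathcal D(g)\\
&\leq C\big(\delta_0^{1/d}+\sigma\big)\Big(\int|Z||\nabla Z|\,d\mu+\mathcal N(g)\Big).
\end{align*}
For $\delta_0$ and $\sigma$ small, Lemma~\ref{lem:cacc} gives the bound on $\mathcal N(g)$.

Next, $\|g\|_\infty=\|Z\|_\infty$. For $g=g_t^+$ this follows from \eqref{eq:order}, because $\spt\pi$ projects onto $Y$. For $g=g_t^-$ it holds because $Z\leq g(y)$ on the nonempty set $\Lag_y(\psi)$. As $Z$ is Lipschitz on a Lipschitz domain,
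\[
\|g\|_\infty^{d+2}\leq C\int Z^2d\mu\leq C\eps_0 .
\]
So $\|g\|_\infty\leq\sigma/2$ if $\eps_0$ is small.

Finally, suppose that $\|g\|_\infty>\sigma$. Moving the level $t$ gives a truncation of the same kind, with smaller support and with norm exactly $\sigma$. This contradicts what we have just proved.
\end{proof}

It remains to connect the two tails. We show that $\phi$ cannot cross many layers at low energy, because each such layer uses a definite part of the Laplacian of a semiconvex function.

\begin{lemma}[Layers]\label{lem:layers}
Let $\delta,B>0$. Let $[t_k,t_k+\ell_k]$, $1\leq k\leq N$, be intervals with disjoint interiors and $0<\ell_k\leq\delta/(4B)$. Suppose that, for each $k$,
\[
\nu(\phi\leq t_k)\geq\delta,\qquad\nu(\phi\geq t_k+\ell_k)\geq\delta,\qquad\min\big(\mathcal D(g^+_{t_k}),\mathcal D(g^-_{t_k+\ell_k})\big)\leq B\ell_k^2 .
\]
Then $N\leq C_2B/\delta^2$, where $C_2$ depends only on the data.
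\end{lemma}

\begin{proof}
Put $h_k(t)=\min(\max(t-t_k,0),\ell_k)$ and
\[
U(x,\theta)=\max_{z\in Y}\big(G(x,z,\psi(z))-\theta\phi(z)\big).
\]
For $x$ near $X$, the function $U+\frac M2|x|^2$ is locally convex in $(x,\theta)$. Where $U$ is differentiable, $\xi:=-\partial_\theta U$ equals $\phi(z)$ for every maximizer $z$.

\medskip
\noindent\textbf{Step 1. Comparison of $\xi$ with $\phi$.} Let $\frac12<\theta<1$, let $(x,y)\in\spt\pi$, and let $z$ be a maximizer at $(x,\theta)$. Then $z$ minimizes $s(x,\cdot)+\theta\phi$ and $y$ minimizes $s(x,\cdot)+\phi$. Hence $\phi(z)\geq\phi(y)$, and
\begin{equation}\label{eq:half}
s(x,\cdot)+\theta\phi\geq\theta\phi(z),\qquad\Phi(x)\geq\theta\phi(z)+(1-\theta)\phi(y)\geq\frac{\phi(z)+\phi(y)}2 .
\end{equation}
We claim that $g^s(x)\geq\frac12(g(z)+g(y))$ for every truncation $g$. We may assume that $t=0$. For $g=g_0^-$, use \eqref{eq:trs}, \eqref{eq:half} and the concavity of $\min(\cdot,0)$. For $g=g_0^+$ and $\phi(y)>0$, use $g^s\geq\Phi$. For $g=g_0^+$ and $\phi(y)\leq0$, the inequalities $g\geq\theta\phi$ and $g^s\geq0$ give $g^s(x)\geq\theta g(z)$. This proves the claim.

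For $g=g^+_{t_k}$ and for $g=g^-_{t_k+\ell_k}$, it follows that
\[
0\leq h_k(\phi(z))-h_k(\phi(y))\leq g(z)-g(y)\leq2\big(g^s(x)-g(y)\big).
\]
Call $\theta\in(\frac12,1)$ \emph{regular} if $U$ is differentiable at $(x,\theta)$ for a.e. $x$. Almost every $\theta$ is regular, and for such $\theta$,
\begin{equation}\label{eq:close}
\int\big|h_k(\xi(x,\theta))-h_k(\phi(y))\big|\,d\pi\leq2B\ell_k^2\leq\delta\ell_k/2 .
\end{equation}
The function $h_k\circ\phi$ takes each of the values $0$ and $\ell_k$ with probability at least $\delta$. Therefore
\begin{equation}\label{eq:osc}
\inf_{e\in\R}\int|h_k(\xi(x,\theta))-e|\,d\mu\geq\delta\ell_k/2 .
\end{equation}

\noindent\textbf{Step 2. Counting.} Fix regular values $\theta_0<\frac58$ and $\theta_1>\frac78$. Let $U_\epsilon$ be a mollification of $U$ in $(x,\theta)$, and put $\xi_\epsilon=-\partial_\theta U_\epsilon$. By convexity, $\xi_\epsilon\to\xi$ at every point where $U$ is differentiable. The Hessian of $U_\epsilon+\frac M2|x|^2$ is nonnegative, so
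\[
|\nabla\xi_\epsilon|^2\leq(\Delta_xU_\epsilon+dM)(-\partial_\theta\xi_\epsilon).
\]
Let $O_k$ be the part of $X\times(\theta_0,\theta_1)$ where $t_k<\xi_\epsilon<t_k+\ell_k$, and let
\[
\Lambda_k=\int_{O_k}(\Delta_xU_\epsilon+dM)\,d\mu\,d\theta .
\]
The sets $O_k$ are disjoint, so $\sum_k\Lambda_k\leq C$ by \eqref{eq:green}. For $\epsilon$ small we apply in turn \eqref{eq:osc} with the $L^1$ Poincar\'e inequality, the Cauchy--Schwarz inequality, and \eqref{eq:close}:
\begin{align*}
c\,\delta^2\ell_k^2&\leq\Big(\int_{O_k}|\nabla\xi_\epsilon|\,d\mu\,d\theta\Big)^2\\
&\leq\Lambda_k\int\big(h_k(\xi_\epsilon(x,\theta_0))-h_k(\xi_\epsilon(x,\theta_1))\big)d\mu\leq5B\ell_k^2\Lambda_k .
\end{align*}
Thus $\Lambda_k\geq c\delta^2/B$ for every $k$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:PL}]
Proposition~\ref{prop:weight} provides a weight, so the three lemmas above apply. They are symmetric in the two kinds of truncation. We treat the case $\beta\geq\alpha$, in which $\mathcal R(g_t^+)=0$ for all $t$. In the other case one exchanges the roles of the upper and lower tails.

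Let $0<\delta\leq\min(\delta_0,\frac12)$ be a constant, to be fixed below. As $E\leq C$, we can require $\delta E\leq\eps_0/2$. Choose quantiles $t_\pm$ with
\[
\nu(\phi>t_+)\leq\delta\leq\nu(\phi\geq t_+),\qquad\nu(\phi<t_-)\leq\delta\leq\nu(\phi\leq t_-).
\]
Suppose that $\hE<\eps\leq\eps_1$, where $\eps_1\leq\eps_0/2$ will depend on $\delta$. Lemma~\ref{lem:tail} gives
\begin{equation}\label{eq:tails}
\|g^+_{t_+}\|_\infty\leq\frac\sigma2,\qquad\int(g^+_{t_+})^2d\nu\leq C\eps,\qquad\mathcal D(g^-_{t_-})\leq C_3(\eps+\delta E),
\end{equation}
with constants independent of $\delta$.

Put $r_k=2^k\sqrt\eps$. If $t\geq t_+-r_k$, then $g_t^+\leq g^+_{t_+}+r_k$. So Lemma~\ref{lem:cacc} gives a constant $B$ such that
\begin{equation}\label{eq:Dk}
\mathcal D(g_t^+)\leq Br_{k-1}^2\qquad\text{whenever }k\geq1,\ r_k\leq\sigma/2,\ t\geq t_+-r_k .
\end{equation}
Let $N$ be the first integer larger than $C_2B/\delta^2$. Choose $\eps_1$ so that $2^N\sqrt{\eps_1}\leq\min(\sigma/2,\delta/(4B))$. If we had $t_-\leq t_+-r_N$, the intervals $[t_+-r_k,t_+-r_{k-1}]$, $1\leq k\leq N$, would contradict Lemma~\ref{lem:layers}. Hence \eqref{eq:Dk} applies with $t=t_-$ and $k=N$. By \eqref{eq:split} and \eqref{eq:tails},
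\[
E\leq\mathcal D(g^+_{t_-})+\mathcal D(g^-_{t_-})\leq(4^NB+C_3)\eps+C_3\delta E .
\]
We now fix $\delta$ with $C_3\delta\leq\frac12$. If $\hE<\eps_1$, letting $\eps$ decrease to $\hE$ gives $E\leq C\hE$. If $\hE\geq\eps_1$, the same bound follows from $E\leq C$.
\end{proof}

\subsection{A counterexample}\label{sec:counter}
The dependence on $\nu_{\min}$ in case (ii) cannot be removed. In the following example, each small cell has two distant parts, on which $|\partial_vG|$ takes very different values.

\begin{proposition}\label{prop:counter}
In dimension $2$ there are data satisfying \eqref{Mono}, \eqref{Range} and \eqref{Twist}, and a sequence of finite targets, admissible potentials and optimal plans, for which $E>0$ and $\hE/E\to0$.
\end{proposition}

\begin{proof}
\textbf{Step 1. The data.} Let $\mu$ be uniform on $X=[-1,1]\times[-1,2]$, let $\cY=[-3,3]^2$, and let $I=\R$. We fix $\theta>0$ small, and then $r_0>0$ small in terms of $\theta$. For $k\geq0$, let $e_k\in\{0,1\}$ be the parity of $k$, and put
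\[
r_k=\theta^kr_0,\qquad\sigma_k=e_k+2^{-k}/100,\qquad\eta_k=(-1)^k+2^{-k}/100 .
\]
Define
\[
G(x,y,v)=y_1x_1-W(x_2,y_1)+b(x_2,y_1)(y_2x_2-v).
\]
Here $W$ and $b\geq1$ are smooth, with $W(\cdot,\pm3)=0$, $b(\cdot,\pm3)=1$ and, for $k\geq1$,
\begin{gather*}
W(x_2,\eta_k)=(x_2-\sigma_{k-1})^2(x_2-\sigma_k)^2,\\
b(x_2,\eta_k)=1\ \text{ if }|x_2-e_{k-1}|\leq\tfrac14,\qquad b(x_2,\eta_k)=1/\theta\ \text{ if }|x_2-e_k|\leq\tfrac14 .
\end{gather*}
Such functions exist because, for each parity, $\sigma_{k-1}$ and $\sigma_k$ are affine functions of $\eta_k$.

Condition \eqref{Mono} is clear. If $\psi^G$ has a given mean, then $|\min\psi|\leq C$, which gives \eqref{Range}. The first component of $p(x,t,y)$ is $y_1$. The second one is $by_2$ plus a smooth function of $(x,t,y_1)$. This gives \eqref{Twist}.

\medskip
\noindent\textbf{Step 2. The diagram.} The set $Y$ consists of $y^\pm=(\pm3,0)$, where $\psi=0$, and of points $y^k$, $1\leq k\leq N$, with first coordinate $\eta_k$. The second coordinate of $y^k$ and the value $\psi(y^k)$ are determined by
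\[
G\big((0,\sigma_j),y^k,\psi(y^k)\big)=h_j\qquad(j=k-1,\,k),
\]
where $h_j=r_j^2$ for $j\geq1$ and $h_0\in[r_0^2,2r_0^2]$. Consider the disjoint strips $\Sigma_j=\{|x_2-\sigma_j|\leq2r_j\}$. For $j=k-1,k$, we have on $\Sigma_j$
\[
G(x,y^k,\psi(y^k))-\eta_kx_1=h_j-(\sigma_k-\sigma_{k-1})^2(x_2-\sigma_j)^2+o(r_j^2)
\]
as $r_0\to0$, uniformly in $k$. Outside these two strips the left side is negative. So the cell of $y^k$ lies in $\Sigma_{k-1}\cup\Sigma_k$, and has width $O(r_j^2)$ in $\Sigma_j$. For $1\leq j<N$, each horizontal line with $|x_2-\sigma_j|\leq r_j/2$ crosses the cell of $y^-$, then those of $y^j$ and $y^{j+1}$ in some order, then that of $y^+$.

The strip $\Sigma_0$ contributes $(c+o(1))h_0^{5/2}$ to $\int(\psi^G-3|x_1|)\,d\mu$. The other strips contribute $O(\theta^5r_0^5)$ in total. By continuity we can choose $h_0$ so that $m=\int\psi^Gd\mu$ does not depend on $N$. Then $\psi\in\cS(Y)$.

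We call \emph{face} the interface between $y^-$ and $y^+$, or the part of any other interface lying in one strip. For a face $F$ between $y^i$ and $y^j$, let $w_F$ be $\rho/|y^i_1-y^j_1|$ times the length of its projection on the $x_2$-axis. Let $a_{i,F}$ be the constant value of $a(\cdot,y^i)$ on $F$. Put $H_i=\int_{\Lag_{y^i}(\psi)}a(x,y^i)\,d\mu$. With absolute constants, $H_k\le Cr_{k-1}$, and $a_{k,F}w_F\leq Cr_{k-1}$ for every face of $y^k$. For the face between $y^k$ and $y^{k+1}$, we have $a_{k,F}w_F\geq cr_k/\theta=cr_{k-1}$.

\medskip
\noindent\textbf{Step 3. The target.} Let $\phi\in\R^Y$ and let $\epsilon>0$ be small. Send each $x$ to the minimizer of $s(x,\cdot)+\epsilon\phi$. This defines a target $\nu$ with support $Y$, and an optimal plan $\pi$. On almost every horizontal line, for $\epsilon$ small, an interface between $y^i$ and $y^j$ moves by $\epsilon|\phi_i-\phi_j|/|y_1^i-y_1^j|$. By dominated convergence,
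\[
E=\tfrac12\epsilon^2\mathcal Q(\phi)+o(\epsilon^2),\qquad\beta\hat\nu=H+\epsilon\,\mathcal L\phi+o(\epsilon),
\]
where, summing over faces $F$ between $y^i$ and $y^j$,
\[
\mathcal Q(\phi)=\sum_Fw_F(\phi_i-\phi_j)^2,\qquad(\mathcal L\phi)_i=\sum_{F\text{ face of }y^i}a_{i,F}w_F(\phi_j-\phi_i).
\]
Impose $\phi_-=0$ and $(\mathcal L\phi)_i=\zeta H_i$ for all $i\neq N$. These are $N+1$ linear equations in the $N+2$ unknowns $\phi_+,\phi_1,\dots,\phi_N,\zeta$. A nonzero solution has $\phi\neq0$, and we normalize it by $\mathcal Q(\phi)=1$.

From now on, $C$ may depend on $\theta$ and $r_0$, but not on $N$. The normalization gives $|\phi_+|+|\phi_1|\leq C$, and the equation at $y^+$ gives $|\zeta|\leq C$. Put $\phi_0=0$. By Step~2, the equation at $y^k$ gives
\[
|\phi_{k+1}|\leq C_4\max\big(|\phi_k|,|\phi_{k-1}|,|\phi_+|,|\zeta|\big),
\]
with an absolute constant $C_4\geq1$. Hence $|\phi_k|\leq CC_4^k$. The defect $z=(\mathcal L\phi)_N-\zeta H_N$ therefore satisfies $|z|\leq C(\theta C_4)^N$. Since $\sum_iH_i=\alpha$, we have
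\[
\hat\nu-T_\#\hat\mu=\frac{\epsilon z}\alpha\Big(\delta_{y^N}-\frac H\alpha\Big)+o(\epsilon).
\]

To bound $\hE$, we correct the mass of each $y^k$ by shifting the central part of its face with $y^+$ or $y^-$ in $\Sigma_k$. Moving a mass $\epsilon j$ in this way costs at most $C\epsilon^2j^2/r_k$. We then balance $y^+$ and $y^-$ through their common face. This gives
\[
\limsup_{\epsilon\to0}\frac\hE E\leq Cz^2\Big(\frac1{r_N}+\sum_k\frac{H_k^2}{r_k}+1\Big)\leq C(\theta C_4^2)^N .
\]
The right side tends to $0$ as $N\to\infty$ if $\theta<C_4^{-2}$.
\end{proof}

\section{Resolution by optimal transport}\label{sec:algo}

Algorithm~\ref{algo} is a descent method for $E$. Each step solves two transport problems with the same cost $s$. Up to a function of $x$, this cost is $-G(x,y,\psi^k(y))$.

\begin{algorithm}
\caption{Descent on the duality gap}\label{algo}
\begin{algorithmic}[1]
\Require $\psi^0\in\cS(Y)$ and a step $\tau>0$
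\For{$k=0,1,2,\dots$}
\State Let $s$ be the slack of $\psi^k$. Find an optimal plan $\pi\in\Pi(\mu,\nu)$ for $s$.
\State Form $\hat\mu$ and $\hat\nu$ as in Definition~\ref{def:gap}.
\State Find a Kantorovich potential $\chi$ for $(\hat\mu,\hat\nu)$ with $\int\chi^sd\hat\mu=0$.
\State Find $h\in\R$ such that $\tilde u=(\psi^k+\tau\chi+h)^G$ has mean $m$.
\State $\psi^{k+1}(y)\leftarrow\max_{x\in X}v(x,\tilde u(x),y)$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{proposition}[Descent]\label{prop:descent}
Assume \eqref{Mono}, \eqref{Range} and \eqref{Twist}. There is $\tau_0>0$, depending only on the data, with the following property. For $0<\tau\leq\tau_0$, one step of Algorithm~\ref{algo} maps any $\psi\in\cS(Y)$ to some $\psi'\in\cS(Y)$, and
\[
E(\psi')\leq E(\psi)-\tfrac12\beta\tau\hE,\qquad\|\psi'^G-\psi^G\|^2_{L^2(\mu)}\leq C\hE .
\]
In particular $\hE\leq CE$.
\end{proposition}

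\begin{proof}
Let $Z=\chi^s$, and let $\hat\pi\in\Pi(\hat\mu,\hat\nu)$ be optimal. The measures $\hat\mu$ and $\hat\nu$ are comparable to $\mu$ and $\nu$. Since $Z$ has zero $\hat\mu$-mean, we have $\int\chi\,d\hat\nu=-\hE$ and $\|Z\|_\infty\leq C$. Since $\chi(y)=Z(x)-s(x,y)$ on $\spt\hat\pi$, we also have $\|\chi\|_\infty\leq C$.

Let $e$ be a median of $Z$. We apply Lemma~\ref{lem:hardy} to $\chi-e$ and to the plan $(d\mu/d\hat\mu)\hat\pi$. This gives $\int(Z-e)^2d(\mu+\lambda)\leq C\hE$, and so $e^2\leq C\hE$. Using $s^2\leq Cs$ for the last term, we get
\begin{equation}\label{eq:chi}
\int Z^2d\mu+\int Z^2d\lambda+\int\chi^2d\nu\leq C\hE .
\end{equation}

For $\tau$ small, all the values of $v$ used below lie in a fixed compact neighborhood of $I_0$ in $I$. By \eqref{Mono}, $h$ exists and is unique, with $|h|\leq\tau\|\chi\|_\infty$. Put $\tilde\psi=\psi+\tau\chi+h$. Since $|\tilde u-u|\leq C\tau$, the function $\psi'$ is well defined and continuous. It satisfies $\psi'\leq\tilde\psi$, and $G(\cdot,y,\psi'(y))$ touches $\tilde u$ from below on $X$. Hence $\psi'^G=\tilde u$ on $X$, and $\psi'\in\cS(Y)$.

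We now estimate $h$. By $\chi(y)\geq Z(x)-s(x,y)$, \eqref{Mono}, Taylor's formula and \eqref{eq:twist}, we have for $\tau$ small
\begin{align*}
G(x,y,\psi(y)+\tau\chi(y))&\leq u-s-\tau a(x,y)(Z-s)+C\tau^2(Z-s)^2\\
&\leq u-\tau a(x,Tx)Z+C\tau^2Z^2+\tfrac12\big(C\tau|Z||\nabla s|-s\big).
\end{align*}
Let $u_\tau=(\psi+\tau\chi)^G$. We maximize in $y$ and integrate. The term $a(x,Tx)Z$ has zero $\mu$-mean. So Lemma~\ref{lem:ball} and \eqref{eq:chi} give $\int u_\tau\,d\mu\leq m+C\tau^2\hE$, and therefore
\[
h\leq C\tau^2\hE .
\]
We also have $-s(x,y)-C|\chi(y)|\leq u_\tau(x)-u(x)\leq C|Z(x)|$ for every $y$. Integrating the square against $\hat\pi$ gives $\|u_\tau-u\|^2_{L^2(\mu)}\leq C\hE$. Hence $h^2\leq C\hE$, and the second estimate follows.

Finally, $\pi$ is a competitor for $E(\psi')$. Therefore
\begin{align*}
E(\psi')&\leq m-\int G(x,y,\tilde\psi(y))\,d\pi\\
&\leq E+\int a\,(\tau\chi+h)\,d\pi+C\int(\tau\chi+h)^2d\nu\\
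&\leq E-\beta\tau\hE+C\tau^2\hE+\beta h+Ch^2 .
\end{align*}
As $|h|\leq C\tau$, we have $\beta h+Ch^2\leq2\beta\max(h,0)\leq C\tau^2\hE$ for $\tau$ small. This proves the first estimate. Taking $\tau=\tau_0$ and using $E(\psi')\geq0$ gives $\hE\leq CE$.
\end{proof}

\begin{theorem}[Linear convergence]\label{th:conv}
Under the assumptions of Theorem~\ref{th:PL}, let $0<\tau\leq\tau_0$ and $\psi^0\in\cS(Y)$. The iterates of Algorithm~\ref{algo} converge uniformly to a solution $\psi^\infty\in\cS(Y)$ of \eqref{GJE}, and
\begin{gather*}
E(\psi^k)\leq(1-c\tau)^kE(\psi^0),\\
\|(\psi^k)^G-(\psi^\infty)^G\|_{L^2(\mu)}+W_1(T_{\psi^k\#}\mu,\nu)\leq\frac C\tau\sqrt{E(\psi^k)} .
\end{gather*}
The constants depend only on the data in case (i), and on the data and $\nu_{\min}$ in case (ii). In particular, for $\tau=\tau_0$ and $0<\eps\le\frac12$, both errors are at most $\eps$ after $C\log(1/\eps)$ optimal transport problems.
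\end{theorem}

\begin{proof}
The decay of $E$ follows from Theorem~\ref{th:PL} and Proposition~\ref{prop:descent}. Put $u^k=(\psi^k)^G$. The same proposition gives
\[
\sum_{j\geq k}\|u^{j+1}-u^j\|_{L^2(\mu)}\leq C\sum_{j\geq k}\sqrt{E(\psi^j)}\leq\frac C\tau\sqrt{E(\psi^k)} .
\]
So $u^k$ converges in $L^2(\mu)$. The $u^k$ are uniformly Lipschitz, hence they converge uniformly on $X$. By \eqref{eq:tight}, $\psi^k$ converges uniformly to some $\psi^\infty\in\cS(Y)$. The gap is continuous under uniform convergence, so $E(\psi^\infty)=0$. The bound on $W_1$ is \eqref{eq:alphabeta}. The last statement holds because $E(\psi^0)\leq C$.
\end{proof}

\begin{remark}[Semi-discrete targets]
Let $Y$ be finite, with points at mutual distance at least $\ell$. The $\ell^1$ error on the masses of the cells is at most $2W_1(T_{\psi^k\#}\mu,\nu)/\ell$. In case (i), it is thus below $\eps$ after $O(\log(1/(\ell\eps)))$ steps.

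Semi-discrete solvers usually return the exact solution for a target with the same support and with masses perturbed by some $\epsilon$ in $\ell^1$. In case (i) this does no harm. Indeed, Theorem~\ref{th:PL} applies to the perturbed target with the same constant. Since $s$ and $\chi$ are bounded, the perturbations change $E$, $\hE$ and the integrals of $\chi$ and $\chi^2$ by at most $C\epsilon$. The proof above then gives $E(\psi^{k+1})\leq(1-c\tau)E(\psi^k)+C\epsilon$.
\end{remark}

\section{Application to the near-field parallel reflector and refractor}\label{sec:optics}

A vertical beam with cross-section $X$ and intensity $\mu$ travels upward and meets the graph of $\psi^G$. This surface must redirect it onto the measure $\nu$, placed in the horizontal plane of height $0$. The number $m$ is the mean height of the surface. We put $R=\max\{|x-y|\mid x\in X,\ y\in\cY\}$, $\Omega=\Omega'=\R^d$ and $I=(0,\infty)$.

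\subsection{Generating functions}
For the mirror studied in~\cite{AG,GMT}, the surface is an upper envelope of paraboloids with foci in the target plane:
\begin{equation}\label{eq:mirror}
G(x,y,v)=\frac1{2v}-\frac v2|x-y|^2 .
\end{equation}
For a lens, the beam leaves the glass through a surface lying below the target plane. Let $\kappa\in(0,1)$ be the ratio of the outer refractive index to the inner one, and let $p_0=\kappa/\sqrt{1-\kappa^2}$. The surface is an upper envelope of hyperboloids:
\begin{equation}\label{eq:lens}
G(x,y,v)=-\frac{v+\kappa S}{1-\kappa^2},\qquad S=\sqrt{v^2+(1-\kappa^2)|x-y|^2}.
\end{equation}

\begin{theorem}\label{th:optics}
Let $X$ and $\mu$ be as in Section~\ref{sec:setting}, and let $\cY$ be compact. Consider the mirror \eqref{eq:mirror} with $m>R/2$, or the lens \eqref{eq:lens} with $m<-2p_0R$. Assume one of the following:
\begin{enumerate}
\item[(a)] $X$ is convex and $\cY\subset X$;
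\item[(b)] $|m|$ is larger than a constant depending on $X$, $\rho$, $R$ and, for the lens, $\kappa$.
\end{enumerate}
Then case (i) of Theorems~\ref{th:PL} and~\ref{th:conv} applies. In particular, for every probability measure $\nu$ on $\cY$, the design problem is solved to accuracy $\eps\leq\frac12$ by $C\log(1/\eps)$ optimal transport problems, with $C$ independent of $\nu$.
\end{theorem}

\begin{proof}
Condition \eqref{Mono} is clear in both cases. Let $\psi$ be admissible and put $v_0=\min\psi$.

\medskip
\noindent\textbf{The mirror.} On $X$ we have $\frac1{2v_0}-\frac{v_0R^2}2\leq\psi^G\leq\frac1{2v_0}$. So $v_0\leq1/(2m)$, and the oscillation of $\psi^G$ is at most $R^2/(4m)$. Hence \eqref{Range} holds with
\[
J=\Big[m-\frac{R^2}{4m},\,m+\frac{R^2}{4m}\Big]\subset(0,\infty).
\]
With $p=\nabla_xG=v(y-x)$, we have $G=(1-|p|^2)/(2v)$. Thus $|p|<1$ on $\cK$. For $t>0$ and $|p|<1$, the system \eqref{Seg} has the unique solution
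\[
\sV=\frac{1-|p|^2}{2t},\qquad\sY=x+\frac p\sV .
\]
Its smoothness gives \eqref{Twist}. Moreover $|\partial_vG|=(1+|p|^2)/(2v^2)$.

In case (a) we take $f=v^3$. Then
\[
\cA_f=\frac{1-|p|^4}{4t},\qquad\nabla_p\cA_f=-\frac{|p|^2}t\,p .
\]
This function is concave in $p$. For $x\in\partial X$ and $y\in\cY$ we have $(y-x)\cdot\n\leq0$, and so $p\cdot\n\leq0$ on $\cK$. This proves \eqref{Conc}.

In case (b) we take $f=2v^2$, so that $b_f=1+|p|^2$. As $m\to\infty$, both $v$ and $p$ tend to $0$ uniformly. For $m$ large we can therefore take $M=1$, and \eqref{Small} holds.

\medskip
\noindent\textbf{The lens.} On $X$ we have $-\frac{v_0}{1-\kappa}-p_0R\leq\psi^G\leq-\frac{v_0}{1-\kappa}$. Also $G(x,y,I)=(-\infty,-p_0|x-y|)$. Hence \eqref{Range} holds with $J=[m-p_0R,m+p_0R]$. Here $p=\kappa(y-x)/S$, so that $|p|<p_0$ and
\[
\frac vS=\sqrt{1-|p|^2/p_0^2}=:\omega(p).
\]
For $t<0$ and $|p|<p_0$, the unique solution of \eqref{Seg} is given by
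\[
S=-\frac{(1-\kappa^2)t}{\kappa+\omega(p)},\qquad\sV=\omega(p)S,\qquad\sY=x+\frac S\kappa\,p .
\]
This gives \eqref{Twist}. With $f=1$ we find
\[
\cA_f=|\partial_vG|=\frac{1+\kappa\,\omega(p)}{1-\kappa^2}\geq1 .
\]
This function is concave, and its gradient is a nonpositive multiple of $p$. So \eqref{Conc} holds in case (a), as before. In case (b), $p$ and $\D_x^2G$ tend to $0$ uniformly as $m\to-\infty$, and \eqref{Small} holds with $M=1$.
\end{proof}

\subsection{The transport subproblems}
For the mirror, up to terms that depend on $x$ only or on $y$ only, the cost $s(x,y)$ equals
\[
-\big(x,|x|^2\big)\cdot\big(\psi(y)\,y,\,-\tfrac12\psi(y)\big).
\]
Both subproblems of Algorithm~\ref{algo} are thus transport problems for the quadratic cost in $\R^{d+1}$, with the source lifted to a paraboloid. This is the lifting used in~\cite{GMT} to compute M\"obius diagrams from power diagrams. The configuration tested there has a uniform source on $[-1,1]^2$ and target points in $[0,1]^2$. It falls under case (a) for every mean height $m>\sqrt2$. At such a height, the number of quadratic transport problems needed for a given accuracy in $W_1$ is bounded independently of the number, the positions and the masses of the target points.

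\end{document}
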